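\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\SOL}{\operatorname{SOL}}

\begin{document}

\title{Necessary and sufficient conditions for the unique solvability of
weakly homogeneous generalized variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bai, Huang and Zheng proved that a weakly homogeneous generalized variational
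inequality is uniquely solvable under three hypotheses: strict monotonicity, a
global degree condition, and non-orthogonality of the leading terms. We weaken
all three and obtain a characterization. Suppose that the recession problem has
only the zero solution and that the constraint set has nonempty interior. Then
the problem is uniquely solvable under every constant shift if and only if its
feasible set is connected and contains a Slater point, and its solutions are
locally unique. No monotonicity, injectivity or degree condition is imposed. For
an arbitrary closed convex constraint set, a nonzero local index at one feasible
point can take the place of the Slater point. For strictly monotone pairs we give
an exact solvability criterion, from which several polynomial problems turn out
to need no condition on the leading terms. In general such a condition cannot be
deleted: we construct a polynomial $P$-function on $\R^2_+$ whose complementarity
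problem is infeasible. This answers a question of Gowda in the negative.
\vspace{3mm}

\noindent{\bf Key words:}\hspace{2mm} Generalized variational inequality, Weakly
homogeneous mapping, Global unique solvability, Local uniqueness, Degree theory,
Polynomial complementarity problem.\vspace{3mm}

\noindent{\bf Mathematics Subject Classifications (2020):}\hspace{2mm} 90C33,
49J40, 47H11
\end{abstract}

\section{Introduction}\label{s1}

Deciding when a variational inequality (VI) or a complementarity problem (CP) has
exactly one solution is a basic question of the subject (see \cite{FP03}). The
usual sufficient conditions are unaffected by adding a constant vector to the
mapping. What they really establish is therefore the \emph{globally uniquely
solvable} (GUS) property, which Megiddo and Kojima \cite{MK77} characterized for
nonlinear CPs in terms of an associated homeomorphism.

The generalized variational inequality (GVI) of Noor \cite{Noor88} involves a
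pair of mappings $(f,g)$ and a closed convex set $K$. Pang and Yao \cite{PY95}
obtained its unique solvability from the strong monotonicity of the pair, together
with the injectivity of $g$ and a growth condition. Strong monotonicity often
fails for tensor and polynomial data, and such problems have been studied through
their leading terms instead (see \cite{G17,H20,PN19,WHQ18,WHX20}). Gowda and Sossa
\cite{GS19} placed this approach in the framework of weakly homogeneous mappings.
Further results on nonempty compact solution sets in that framework can be found
in \cite{MZH20,ZHB21}.

For the weakly homogeneous GVI (WHGVI), Bai, Huang and Zheng \cite{BHZ20} proved
unique solvability under a degree condition on $g$, the strict monotonicity of
the pair, and the non-orthogonality of the leading terms (Theorem \ref{old}
below). Without monotonicity, the results known to us deduce the GUS property from
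the assumption that every shifted problem has at most one solution. They concern
CPs over a pointed cone, with $g$ the identity \cite{G17,GS19} or injective
\cite{BHZ20}, and they assume that the recession problem has only the zero
solution. Gowda \cite[Section 6]{G17} left open whether this last assumption is
superfluous for polynomial CPs.

In this paper we replace the sufficient conditions of \cite{BHZ20} by exact ones.
There are three groups of results.
\begin{itemize}
\item First, we characterize the GUS property of a WHGVI whose recession problem
has only the zero solution (Theorem \ref{main}). Strict monotonicity is replaced
by the local uniqueness of solutions and the connectedness of the feasible set,
both of which are necessary. The degree condition is replaced by a condition at a
single feasible point, which is also necessary when $K$ has nonempty interior.
The characterization follows from a result that counts solutions componentwise
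(Theorem \ref{count}).
\item Second, for strictly monotone pairs we replace the non-orthogonality of the
leading terms by a necessary and sufficient condition (Theorem \ref{mono}). As a
consequence, a strictly monotone polynomial VI over any nonempty closed convex set
has a unique solution, and so does a polynomial GVI whose pair is strictly
monotone on the whole space.
\item Third, we answer Gowda's question. In every dimension $n\geq2$ there is a
polynomial $P$-function on $\R^n_+$ whose CP has no feasible point (Theorem
\ref{counter}).
\end{itemize}

The passage from local to global uniqueness goes back to Banach and Mazur
\cite{BM34}. It applies directly to the normal map when $g$ is the identity
(compare \cite{MK77}). For a general $g$, the graph of the solution mapping need
not be a manifold, and global implicit function theorems such as that of Sandberg
\cite{S81} assume the local \emph{existence} of solutions. Our main task is to
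derive local existence everywhere from local uniqueness and information at one
point.

Sect.~\ref{s2} collects notation and tools. Sect.~\ref{s3} studies local
uniqueness and the index of a solution. The characterization is proved in
Sect.~\ref{s4}, and strictly monotone pairs are treated in Sect.~\ref{s5}.
Sect.~\ref{s6} deals with polynomial VIs and CPs, and Sect.~\ref{s7} concludes.

\section{Preliminary}\label{s2}

Let $H$ be a real Hilbert space of finite dimension $n\geq1$, let $C\subseteq H$
be a closed convex cone, and let $K\subseteq H$ be nonempty, closed and convex. We
write $\Pi_K$ for the projection onto $K$, $K^\infty$ for the recession cone of
$K$, and $(K^\infty)^*$ for the dual cone of $K^\infty$. The normal cone at $u\in K$ is
\[
\N_K(u):=\{v\in H\mid \langle v,y-u\rangle\leq0\ \text{for all }y\in K\}.
\]
If $K$ contains the closed ball with center $e$ and radius $\rho>0$, then
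\begin{equation}\label{ball}
\langle v,u-e\rangle\geq\rho\|v\|\qquad\text{for all }u\in K,\ v\in\N_K(u).
\end{equation}

\subsection{Variational inequalities with weakly homogeneous mappings}

Throughout, $f:C\to H$ and $g:H\to H$ are continuous, and the \emph{feasible set}
$X:=g^{-1}(K)$ is contained in $C$. We fix a continuous extension of $f$ to $H$
and denote it by $f$ as well. The problem GVI$(f,g,K)$ asks for $x\in X$ with
\[
\langle f(x),y-g(x)\rangle\geq0\qquad\text{for all }y\in K.
\]
For $q\in H$, let $S(q)$ be the solution set of GVI$(f+q,g,K)$. The problem has the
\emph{GUS property} if $S(q)$ is a singleton for every $q\in H$. With the natural
mapping
\[
\Psi(x,q):=g(x)-\Pi_K[g(x)-f(x)-q],
\]
the characterization of the projection gives
\begin{equation}\label{equiv}
x\in S(q)\iff x\in X\text{ and }-f(x)-q\in\N_K(g(x))\iff\Psi(x,q)=0 .
\end{equation}
Hence the graph $M:=\{(x,q)\mid x\in S(q)\}$ is closed, and every $x\in X$ belongs
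to $S(-f(x))$.

We say that $f$ is \emph{strictly monotone with respect to $g$ on $K$} if
\begin{equation}\label{strict}
\langle f(x)-f(y),g(x)-g(y)\rangle>0
\end{equation}
for all distinct $x,y\in X$. Adding the defining inequalities of two solutions
shows that \eqref{strict} never holds for $x,y\in S(q)$. Likewise, when $H=\R^n$
and $K=\R^n_+$, any $x,y\in S(q)$ satisfy
\begin{equation}\label{signrev}
[f_i(x)-f_i(y)][g_i(x)-g_i(y)]\leq0\qquad\text{for all }i.
\end{equation}
The pair $(f,g)$ has the \emph{$P$-property} on a set if \eqref{signrev} fails for
any two distinct points of that set. If moreover $g$ is the identity, $f$ is called
a \emph{$P$-function} on that set.

Following \cite{GS19}, $f$ is \emph{weakly homogeneous of degree $\delta_1>0$} if
$f(x)=f^\infty(x)+o(\|x\|^{\delta_1})$ as $\|x\|\to\infty$ in $C$, where the
\emph{leading term} $f^\infty$ is continuous and positively homogeneous of degree
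$\delta_1$. If also $g$ is weakly homogeneous on $H$, of degree $\delta_2>0$, the
problem is written WHGVI$(f,g,K)$. Its \emph{recession problem} has the solution
set
\begin{multline*}
\SOL(f^\infty,g^\infty,K^\infty):=\{x\in C\mid g^\infty(x)\in K^\infty,\
f^\infty(x)\in(K^\infty)^*,\\ \langle f^\infty(x),g^\infty(x)\rangle=0\}.
\end{multline*}
The result that we shall improve reads as follows.

\begin{theorem}[{\cite[Section 4]{BHZ20}}]\label{old}
Let $f$ and $g$ be weakly homogeneous. Assume that, for $\hat x\in H$ and
$r>\|\Pi_K(\hat x)\|$, the degree of $g$ over $\{x\mid\|g(x)\|<r\}$ at
$\Pi_K(\hat x)$ is defined and nonzero, and that
\begin{description}
\item[\rm(i)] $f$ is strictly monotone with respect to $g$ on $K$;
\item[\rm(ii)] $\langle f^\infty(x),g^\infty(x)\rangle\neq0$ for every unit vector
$x\in C$ with $g^\infty(x)\in K^\infty$.
\end{description}
Then WHGVI$(f,g,K)$ has exactly one solution.
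\end{theorem}

These hypotheses hold for $f+q$ whenever they hold for $f$, so Theorem \ref{old}
is a sufficient condition for the GUS property. In place of (ii) we use one of the
following conditions, the second of which makes sense for all continuous mappings:
\begin{description}
\item[\rm(R)] $\SOL(f^\infty,g^\infty,K^\infty)=\{0\}$;
\item[\rm(B)] $\bigcup_{q\in Q}S(q)$ is bounded for every bounded set $Q\subseteq H$.
\end{description}
The next lemma is the usual normalization argument (see \cite{BHZ20,GS19}).

\begin{lemma}\label{RB}
For weakly homogeneous $f$ and $g$, condition {\rm(ii)} of Theorem \ref{old}
implies {\rm(R)}, and {\rm(R)} implies {\rm(B)}.
\end{lemma}
\begin{proof}
The set in (R) is a cone, which gives the first implication. If (B) fails, there
are a bounded sequence $\{q^k\}$ and $x^k\in S(q^k)$ with $r_k:=\|x^k\|\to\infty$
and $x^k/r_k\to\bar x\in C$. Then
\[
r_k^{-\delta_1}[f(x^k)+q^k]\to f^\infty(\bar x)\quad\text{and}\quad
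r_k^{-\delta_2}g(x^k)\to g^\infty(\bar x)\in K^\infty.
\]
Fix $u\in K$ and $d\in K^\infty$. Take $y=u+r_k^{\delta_2}d$ in the inequality for
$x^k$, divide by $r_k^{\delta_1+\delta_2}$, and let $k\to\infty$. We obtain
$\langle f^\infty(\bar x),d-g^\infty(\bar x)\rangle\geq0$. Since $d$ is an arbitrary
element of the cone $K^\infty$, the unit vector $\bar x$ violates (R).
\end{proof}

\subsection{Degree theory}

We use the Brouwer degree $\deg(\phi,\Omega,b)$ with its existence, excision and
homotopy properties (see \cite{D85,L78}). If $x$ is an isolated point of
$\phi^{-1}(\phi(x))$, then $\ind(\phi,x)$ denotes $\deg(\phi,U,\phi(x))$ for a small
open ball $U$ around $x$. The index equals $\pm1$ if $\phi$ is injective near $x$.
The degree of a Cartesian product of two mappings is the product of their degrees.
Two further classical results are needed.

\begin{lemma}[Leray's product formula, see \cite{D85,L78}]\label{leray}
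Let $\Omega$ be a bounded open subset of a finite dimensional space $E$, let
$\phi:\bar\Omega\to E$ and $\psi:E\to E$ be continuous, and let
$b\notin\psi(\phi(\partial\Omega))$. Then
\[
\deg(\psi\circ\phi,\Omega,b)=\sum_D\deg(\phi,\Omega,D)\deg(\psi,D,b).
\]
Here $D$ runs over the bounded components of $E\setminus\phi(\partial\Omega)$,
$\deg(\phi,\Omega,D)$ is the common value of $\deg(\phi,\Omega,c)$ for $c\in D$,
and only finitely many terms are nonzero.
\end{lemma}

\begin{lemma}[\cite{BM34,Ho75}]\label{cover}
Let $\pi$ be a local homeomorphism from a nonempty path-connected metric space
into $H$. If the preimage of every compact set is compact, then $\pi$ is a
homeomorphism onto $H$.
\end{lemma}

\section{Discussions of the local uniqueness}\label{s3}

The following property will take over the role of strict monotonicity. It does not
assert that nearby problems are solvable.

\begin{definition}\label{LU}
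GVI$(f,g,K)$ has \emph{locally unique solutions} if, for every
$(\bar x,\bar q)\in M$, there are neighborhoods $U$ of $\bar x$ and $V$ of $\bar q$
such that $S(q)\cap U$ has at most one element for each $q\in V$.
\end{definition}

We call $x$ a \emph{Slater point} if $g(x)\in\inte K$. The first criterion below
asks for monotonicity only locally, and only where the constraint is active.

\begin{proposition}\label{crit1}
Suppose that $f$ is injective near each Slater point, and that each other point of
$X$ has a neighborhood in which \eqref{strict} holds for all distinct $x,y\in X$.
Then solutions are locally unique.
\end{proposition}
\begin{proof}
Near a Slater point the normal cones in \eqref{equiv} are trivial, so that
$x\in S(q)$ means $f(x)=-q$. Near any other point of $X$, \eqref{strict} excludes
two solutions with the same $q$.
\end{proof}

The second criterion is a version of the classical coherent orientation condition
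(see \cite{FP03,R92}). Let $C=H=\R^n$ and $K=\R^n_+$, and let $f$ and $g$ be
continuously differentiable. For $x\in X$ put $I(x):=\{i\mid g_i(x)=0\}$. For
$I\subseteq I(x)$, let $\Delta_I(x)$ be the determinant of the matrix whose $i$th
row is $\nabla g_i(x)$ if $i\in I$ and $\nabla f_i(x)$ otherwise.

\begin{proposition}\label{crit2}
Suppose that, for each $x\in X$, the numbers $\Delta_I(x)$ with $I\subseteq I(x)$
are nonzero and of the same sign. Then solutions are locally unique, and every
connected component of $X$ contains a Slater point.
\end{proposition}
\begin{proof}
If local uniqueness fails, there are distinct $x^k,y^k\in S(q^k)$ that tend to some
$\bar x\in X$, with $(x^k-y^k)/\|x^k-y^k\|\to h\neq0$. For $i\notin I(\bar x)$ and
large $k$ we have $f_i(x^k)=-q_i^k=f_i(y^k)$, so
$\langle\nabla f_i(\bar x),h\rangle=0$. For $i\in I(\bar x)$, \eqref{signrev} gives
$\langle\nabla f_i(\bar x),h\rangle\langle\nabla g_i(\bar x),h\rangle\leq0$, so some
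convex combination of these two gradients is orthogonal to $h$. The matrix with the
rows so obtained is singular. By multilinearity, however, its determinant is a
convex combination of the $\Delta_I(\bar x)$, which is a contradiction.

Now let $x\in X$. Since $\Delta_{I(x)}(x)\neq0$, there is $h$ with
$\langle\nabla g_i(x),h\rangle=1$ for all $i\in I(x)$. For small $t>0$ the points
$x+th$ are Slater points, and they lie in the component of $x$.
\end{proof}

When solutions are locally unique, each $(x,q)\in M$ has a well-defined index
\[
\iota(x,q):=\ind(\Psi(\cdot,q),x).
\]
That a solution of nonzero index persists under perturbation is well known (see
\cite{GP94}). Local uniqueness also keeps the index constant.

\begin{lemma}\label{local}
Suppose that solutions are locally unique. Then $\iota$ is locally constant on $M$.
If $\iota(\bar x,\bar q)\neq0$, there are open balls $U$ around $\bar x$ and $V$
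around $\bar q$ such that $M\cap(U\times V)$ is the graph of a continuous mapping
from $V$ to $U$.
\end{lemma}
\begin{proof}
Let $(\bar x,\bar q)\in M$. Choose the balls so that $S(q)\cap\bar U$ has at most one
element for each $q\in V$. Then $\Psi(\cdot,\bar q)$ has no zero on the compact set
$\partial U$. After shrinking $V$, the same holds for $\Psi(\cdot,q)$ with $q\in V$.
Homotopy invariance gives
\[
\deg(\Psi(\cdot,q),U,0)=\iota(\bar x,\bar q)\qquad\text{for all }q\in V.
\]
If $(x,q)\in M\cap(U\times V)$, then $x$ is the only zero of $\Psi(\cdot,q)$ in
$\bar U$, so the left-hand side is $\iota(x,q)$. This proves the first assertion. If
the degree is nonzero, each $q\in V$ has exactly one solution $s(q)$ in $\bar U$,
and it lies in $U$. The mapping $s$ is continuous because $M$ is closed and $\bar U$
is compact.
\end{proof}

It remains to find one solution of nonzero index. The following notion, which does
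not involve $f$, replaces the degree condition of Theorem \ref{old}.

\begin{definition}\label{anchor}
A point $x^0\in X$ is an \emph{anchor} if it is a Slater point, or if it is isolated
in $g^{-1}(g(x^0))$ and $\ind(g,x^0)\neq0$.
\end{definition}

For instance, every feasible point near which $g$ is injective is an anchor.

\begin{lemma}\label{nonzero}
Suppose that solutions are locally unique and $x^0$ is an anchor. Then
$\iota(x^0,-f(x^0))\neq0$.
\end{lemma}
\begin{proof}
Put $q^0:=-f(x^0)$, $u^0:=g(x^0)$ and $z(x,q):=g(x)-f(x)-q$, so that
$z(x^0,q^0)=u^0$.

{\bf Case 1}: $u^0\in\inte K$. For $x$ near $x^0$, both $g(x)$ and $z(x,q^0)$ lie in
$K$. Hence $\Psi(x,q^0)=f(x)+q^0$ there. If $x,y$ are near $x^0$ and $f(x)=f(y)$,
then both belong to $S(-f(x))$, and $-f(x)$ is near $q^0$. Local uniqueness gives
$x=y$. Thus $\Psi(\cdot,q^0)$ is injective near $x^0$, and its index is $\pm1$.

{\bf Case 2}: $x^0$ is isolated in $g^{-1}(u^0)$ and $\ind(g,x^0)\neq0$. Choose open
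balls $U$ around $x^0$ and $V$ around $q^0$ such that $g^{-1}(u^0)\cap\bar U=\{x^0\}$
and $S(q)\cap\bar U$ has at most one element for each $q\in\bar V$. Let
$\Omega:=U\times V$ and $p^0:=(x^0,q^0)$, and define
\[
\Theta(x,q):=(\Psi(x,q),\,q),\qquad \Lambda(x,q):=(\Psi(x,q),\,z(x,q)).
\]
We show that $\Theta$ carries the index of the solution, that $\Lambda$ carries the
index of $g$, and that $\Lambda$ factors through $\Theta$ up to homotopy.

For $t\in[0,1]$, the mapping $(\Psi(x,q^0+t(q-q^0)),q)$ takes the value $(0,q^0)$ on
$\bar\Omega$ only at $p^0$. At $t=0$ it is a Cartesian product. Therefore
\begin{equation}\label{degTheta}
\deg(\Theta,\Omega,(0,q^0))=\iota(x^0,q^0).
\end{equation}

Next, put $z_t(x,q):=z(x^0+t(x-x^0),q)$ and
\[
\Lambda_t(x,q):=\big(g(x)-t\,\Pi_K[z_t(x,q)]-(1-t)u^0,\ z_t(x,q)\big).
\]
If $\Lambda_t(x,q)=(0,u^0)$ at a point of $\bar\Omega$, then $g(x)=u^0$. Hence
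$x=x^0$, and then $q=q^0$. Since $\Lambda_1=\Lambda$ and
$\Lambda_0(x,q)=(g(x)-u^0,\,u^0+q^0-q)$, we get
\begin{equation}\label{degLambda}
\deg(\Lambda,\Omega,(0,u^0))=(-1)^n\ind(g,x^0)\neq0.
\end{equation}

The projection $(x,q)\mapsto q$ is injective on the compact set $M\cap\bar\Omega$,
so it is a homeomorphism of this set onto its image. By Tietze's extension theorem
there is a continuous $\zeta:H\to H$ with $\zeta(q)=z(x,q)$ for all
$(x,q)\in M\cap\bar\Omega$. Let $Z(w,q):=(w,\zeta(q))$. The mappings $\Lambda$ and
$Z\circ\Theta$ have the same first component, and they agree at every point of
$\bar\Omega$ where that component vanishes. So each of their convex combinations
takes the value $(0,u^0)$ on $\bar\Omega$ only at $p^0$. By \eqref{degLambda},
$\deg(Z\circ\Theta,\Omega,(0,u^0))\neq0$.

Lemma \ref{leray} now provides a component $D$ of
$(H\times H)\setminus\Theta(\partial\Omega)$ with $\deg(\Theta,\Omega,D)\neq0$ and
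$\deg(Z,D,(0,u^0))\neq0$. The latter gives $c\in D$ with $Z(c)=(0,u^0)$, and the
former gives $p\in\Omega$ with $\Theta(p)=c$. Then $Z(\Theta(p))=(0,u^0)$, so $p=p^0$
and $c=(0,q^0)$. Thus the degree in \eqref{degTheta} equals
$\deg(\Theta,\Omega,D)$, which is nonzero.
\end{proof}

\section{Uniqueness derived from the local uniqueness}\label{s4}

We first locate the solutions in the components of the feasible set.

\begin{theorem}\label{count}
Suppose that {\rm(B)} holds and that solutions are locally unique. Let $Y$ be a
connected component of $X$ that contains an anchor. Then $S(q)\cap Y$ is a singleton
for every $q\in H$, and its element depends continuously on $q$.
\end{theorem}
\begin{proof}
The set $M_Y:=\{(x,q)\in M\mid x\in Y\}$ is closed, because $M$ and $Y$ are closed.
By \eqref{equiv} it is the union of the convex sets
\[
\{x\}\times\big(-f(x)-\N_K(g(x))\big),\qquad x\in Y.
\]
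Each of them meets the connected subset $\{(x,-f(x))\mid x\in Y\}$ of $M_Y$. Hence
$M_Y$ is connected. By Lemmas \ref{local} and \ref{nonzero}, $\iota$ is a nonzero
constant on $M_Y$.

Let $(\bar x,\bar q)\in M_Y$, and take $U$ and $V$ from Lemma \ref{local}. The set
$M\cap(U\times V)$ is the graph of a continuous mapping $s$ on the ball $V$. Since
$s(V)$ is a connected subset of $X$ containing $\bar x$, this graph lies in $M_Y$.
Consequently
\[
\pi:M_Y\to H,\qquad\pi(x,q):=q,
\]
is a local homeomorphism. In particular, the connected space $M_Y$ is locally
Euclidean, and hence path-connected. By (B) and the closedness of $M_Y$, preimages
of compact sets under $\pi$ are compact. Lemma \ref{cover} shows that $\pi$ is a
homeomorphism onto $H$, which is the assertion.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $f$ and $g$ be weakly homogeneous with
$\SOL(f^\infty,g^\infty,K^\infty)=\{0\}$. More generally, let $f$ and $g$ be
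continuous and satisfy {\rm(B)}.
\begin{description}
\item[\rm(1)] If there is an anchor, the following statements are equivalent:
\begin{description}
\item[\rm($a$)] GVI$(f+q,g,K)$ has exactly one solution for every $q\in H$;
\item[\rm($b$)] GVI$(f+q,g,K)$ has at most one solution for every $q\in H$;
\item[\rm($c$)] $X$ is connected and solutions are locally unique.
\end{description}
When they hold, the solution depends continuously on $q$.
\item[\rm(2)] If $\inte K\neq\emptyset$, then $(a)$ holds if and only if $X$ is
connected, $X$ contains a Slater point, and solutions are locally unique.
\end{description}
\end{theorem}
\begin{proof}
By Lemma \ref{RB}, (B) holds in either setting.

(1) Clearly $(a)$ implies $(b)$. Assume $(b)$. Then solutions are locally unique.
Let $Y$ be the component of $X$ containing an anchor, and let $x\in X$. The set
$S(-f(x))$ contains $x$, and by Theorem \ref{count} it contains a point of $Y$. So
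$x\in Y$ by $(b)$, and $(c)$ follows. Finally, $(c)$ implies $(a)$ and the continuity
of the solution, by Theorem \ref{count} with $Y=X$.

(2) In view of (1), it suffices to show that $(a)$ forces a Slater point to exist.
Suppose that $(a)$ holds and $g(X)\subseteq\partial K$. Write $S(q)=\{s(q)\}$. The
mapping $s$ is continuous, because it is bounded on bounded sets and has a closed
graph. Put $u(q):=g(s(q))$, choose $e$ and $\rho$ as in \eqref{ball}, and define
\[
\Gamma(q):=\{v\in\N_K(u(q))\mid\langle v,u(q)-e\rangle=1\}.
\]
The boundary point $u(q)$ has a nonzero normal vector. Hence, by \eqref{ball},
$\Gamma(q)$ is nonempty and its elements have norm at most $1/\rho$. Moreover,
$\Gamma$ has convex values and a closed graph.

Fix $x^0\in X$ and let $q^0:=-f(x^0)$, so that $s(q^0)=x^0$. Apply Kakutani's fixed
point theorem to $q\mapsto q^0+\Gamma(q)$ on the closed ball with center $q^0$ and
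radius $1/\rho$. We obtain $q$ with $\gamma:=q-q^0\in\Gamma(q)$. Let $x:=s(q)$ and
$v:=-f(x)-q\in\N_K(g(x))$. Then
\[
-f(x)-q^0=v+\gamma\in\N_K(g(x)).
\]
Thus $x\in S(q^0)$, which gives $x=x^0$ and $v+\gamma=0$. But \eqref{ball} yields
$\langle v+\gamma,g(x)-e\rangle\geq1$, a contradiction.
\end{proof}

\begin{remark}\label{contain}
(i) Theorem \ref{main} contains Theorem \ref{old}. Indeed, condition (ii) there
implies (R). Strict monotonicity implies $(b)$ and makes $g$ injective on $X$. The
degree condition then shows that $g^{-1}(\Pi_K(\hat x))$ is a single point of nonzero
index, which is an anchor.

(ii) If $g$ is injective and $X\neq\emptyset$, every feasible point is an anchor. So
Theorem \ref{main} also contains the variant of Theorem \ref{old} for injective $g$
in \cite[Section 4]{BHZ20}. It contains as well the equivalence of $(a)$ and $(b)$
obtained for CPs in \cite[Theorem 6.1]{G17}, \cite{GS19} and
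\cite[Section 7.2]{BHZ20}. Here $K$ need not be a cone, $K^\infty$ need not be
pointed, and $g$ need not be injective.

(iii) A continuous solution mapping on $H$ satisfies (B). Hence, for arbitrary
continuous $f,g$ and $\inte K\neq\emptyset$, the problem has the GUS property with a
continuous solution mapping if and only if (B) and the three conditions in (2) hold.
\end{remark}

Proposition \ref{crit1} gives a way to verify the local uniqueness in Theorem
\ref{main} for any $K$. On the orthant, Proposition \ref{crit2} and Theorem
\ref{count} yield an exact count.

\begin{corollary}\label{det}
Under {\rm(B)} and the assumptions of Proposition \ref{crit2}, every connected
component of $X$ contains exactly one solution of GVI$(f+q,g,\R^n_+)$, for each
$q\in\R^n$.
\end{corollary}

In the next example both (i) and (ii) of Theorem \ref{old} fail, and so does the
$P$-property. In all the examples we take $C=H$.

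\begin{example}\label{ex1}
Let $K=\R^2_+$, $g(x)=x$ and
\[
f(x)=\begin{pmatrix}2x_1^2-8x_1x_2-2x_2^2+x_1-3x_2\\
-x_1^2+8x_1x_2+x_2^2+2x_2\end{pmatrix}.
\]
Since $f_1(1,1)=-10<-5=f_1(0,1)$, $f$ is neither monotone nor a $P$-function on $K$.
Since $f^\infty(1,1)=(-8,8)$, condition (ii) fails. On the other hand,
\[
f_1^\infty(x_1,0)=2x_1^2,\qquad f_2^\infty(0,x_2)=x_2^2,\qquad
f_1^\infty(x)+2f_2^\infty(x)=8x_1x_2,
\]
so (R) holds. The determinants in Proposition \ref{crit2} are
$\Delta_\emptyset=16x_1^2+16x_2^2+10x_1+10x_2+2$ on $K$, $\Delta_{\{1\}}=2x_2+2$ for
$x_1=0$, $\Delta_{\{2\}}=4x_1+1$ for $x_2=0$, and $\Delta_{\{1,2\}}=1$. All are
positive, and Corollary \ref{det} gives the GUS property.
\end{example}

Neither the connectedness in $(c)$ nor the anchor in Theorem \ref{main}(1) can be
omitted.

\begin{example}\label{ex2}
Let $K=\R_+$ and $f(x)=g(x)=x^2-1$. Then (R) holds, solutions are locally unique, and
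there are Slater points. The set $X$ has two components, and every $S(q)$ has two
elements.

Now let $K=\R\times\{0\}$, $f(x)=(x_1+1,0)$ and $g(x)=(x_1,|x_2|+\max\{-x_1,0\})$.
Then $X=\R_+\times\{0\}$, and conditions (i) and (ii) of Theorem \ref{old} hold. A
solution would need $x_1=-1$, so there is none. In particular, the interior of $K$
cannot be replaced by its relative interior in Definition \ref{anchor}.
\end{example}

\section{Uniqueness derived under the strict monotonicity}\label{s5}

We now keep condition (i) of Theorem \ref{old} and determine exactly what is needed
in place of (ii). Weak homogeneity is not required. For $g(x)=x$, the criterion below
is that of Crouzeix \cite{C97} for a nonempty bounded solution set. His result
transfers to the GVI by substitution when $g$ maps $X$ homeomorphically onto $K$. We
combine Theorem \ref{main} with Tikhonov regularization, which also covers pairs
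with $g(X)\neq K$.

\begin{theorem}\label{mono}
Let $f$ be strictly monotone with respect to $g$ on $K$. Assume one of the following:
\begin{description}
\item[\rm(A1)] there is a Slater point, and $\|f(x)\|+\|g(x)\|\to\infty$ as
$\|x\|\to\infty$ in $X$;
\item[\rm(A2)] there is an anchor, and $\|g(x)\|\to\infty$ as $\|x\|\to\infty$ in $X$.
\end{description}
Then GVI$(f,g,K)$ has a solution, necessarily unique, if and only if
\begin{equation}\label{exact}
\text{for every }d\in K^\infty\setminus\{0\}\text{ there is }x\in X\text{ with }
\langle f(x),d\rangle>0 .
\end{equation}
It has the GUS property if and only if $\sup_{x\in X}\langle f(x),d\rangle=+\infty$
for every $d\in K^\infty\setminus\{0\}$.
\end{theorem}
\begin{proof}
Let $x^0$ be the Slater point or the anchor, and put $u^0:=g(x^0)$. For $x,y\in X$,
$v\in\N_K(g(x))$ and $v'\in\N_K(g(y))$ we have
\begin{equation}\label{mon}
\langle f(x)+v-f(y)-v',\,g(x)-g(y)\rangle\geq0,
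\end{equation}
and the inequality is strict if $x\neq y$.

{\bf Step 1}. We claim that a sequence $\{x^k\}\subseteq X$ is bounded if $\{g(x^k)\}$
and $\{f(x^k)+v^k\}$ are bounded for some $v^k\in\N_K(g(x^k))$. This is immediate
under (A2). Under (A1), \eqref{ball} with $e=u^0$ and the monotonicity give
\[
\rho\|v^k\|\leq\langle v^k,g(x^k)-u^0\rangle
\leq\langle f(x^k)+v^k-f(x^0),\,g(x^k)-u^0\rangle .
\]
Hence $\{v^k\}$ is bounded. So is $\{f(x^k)\}$, and the claim follows from (A1).

{\bf Step 2}. We show that GVI$(f+\varepsilon g,g,K)$ has the GUS property for every
$\varepsilon>0$. The pair $(f+\varepsilon g,g)$ is strictly monotone, so it satisfies
$(b)$ of Theorem \ref{main}. If $x$ solves this problem with shift $q$, then
$f(x)+v=-\varepsilon g(x)-q$ for some $v\in\N_K(g(x))$. Taking $y=x^0$ and $v'=0$ in
\eqref{mon}, we obtain
\[
\varepsilon\|g(x)-u^0\|\leq\|q+f(x^0)+\varepsilon u^0\|.
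\]
By Step 1 the pair satisfies (B), and Theorem \ref{main}(1) applies.

{\bf Step 3}. Assume \eqref{exact}. Let $x^k$ solve GVI$(f+g/k,g,K)$, and put
$u^k:=g(x^k)$. Thus $f(x^k)+v^k=-u^k/k$ with $v^k\in\N_K(u^k)$. Suppose that
$\|u^k\|\to\infty$. Along a subsequence, $u^k/\|u^k\|\to d\in K^\infty\setminus\{0\}$.
For each $x\in X$ and all large $k$, \eqref{mon} gives
\[
\langle f(x),u^k-g(x)\rangle\leq-\frac1k\langle u^k,u^k-g(x)\rangle\leq0 .
\]
Dividing by $\|u^k\|$ and passing to the limit, we get $\langle f(x),d\rangle\leq0$
for all $x\in X$, contrary to \eqref{exact}. So $\{u^k\}$ has a bounded subsequence,
along which $\{x^k\}$ is bounded by Step 1. Since $\Psi(x^k,u^k/k)=0$, any cluster
point of this subsequence of $\{x^k\}$ belongs to $S(0)$.

{\bf Step 4}. Conversely, let $x^*\in S(0)$ and $d\in K^\infty\setminus\{0\}$. By
Step 2 with $\varepsilon=1$, there are $x\in X$ and $v\in\N_K(g(x))$ such that
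$w:=f(x)+v$ satisfies $w+g(x)=g(x^*)+d$. If $x=x^*$, then $w=d$. If $x\neq x^*$, then
\eqref{mon} with $y=x^*$ and $v'=-f(x^*)$ gives $\langle w,d-w\rangle>0$. In both
cases $\langle w,d\rangle>0$. Since $g(x)+d\in K$, we have $\langle v,d\rangle\leq0$.
Therefore $\langle f(x),d\rangle>0$, which proves \eqref{exact}.

The last assertion follows by applying the first one to $f+q$ for all $q\in H$.
\end{proof}

For the degrees in Theorem \ref{old} to be defined, the sets $\{x\mid\|g(x)\|<r\}$
must be bounded. By Remark \ref{contain}(i), the degree condition and (i) therefore
imply (A2). Thus \eqref{exact} is the weakest condition that can replace (ii) in that
theorem. The following example shows that (A1) reaches further.

\begin{example}\label{ex3}
Let $f(x)=x$ and $g(x)=(x_1,\arctan x_2)$ on $\R^2$. Let $K$ be any closed convex set
whose interior meets the strip $g(\R^2)$. The pair is strictly monotone and (A1)
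holds. Take $u^0\in K\cap g(\R^2)$ and $d\in K^\infty\setminus\{0\}$, and follow
$x(t):=g^{-1}(u^0+td)$ for $t\geq0$ as long as it is defined. If $d_2=0$, then
$\langle x(t),d\rangle\to+\infty$ as $t\to\infty$. If $d_2\neq0$, the ray reaches the
edge of the strip at a finite $t$. As it does so, $x_1(t)$ stays bounded and
$d_2x_2(t)\to+\infty$. By Theorem \ref{mono}, the problem has the GUS property. For
$K=\R^2_+$, the degree in Theorem \ref{old} is undefined for large $r$, $g(X)\neq K$,
and (R) fails at $(0,1)$.
\end{example}

\begin{remark}
For strictly monotone CPs, (R) is the weakest condition on the leading term alone
that guarantees solvability. Let $g(x)=x$ and $K=C$. Let $h$ be continuous, monotone
and positively homogeneous of degree $\delta>0$ on $K$, and suppose that a unit
vector $d$ solves the CP of $h$. For $x\in K$ and $t>0$,
\[
0\leq\langle h(x)-t^\delta h(d),x-td\rangle
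\leq\langle h(x),x\rangle-t\langle h(x),d\rangle ,
\]
so $\langle h(x),d\rangle\leq0$. The mapping $f(x):=h(x)+x/\sqrt{1+\|x\|^2}-d$ is then
strictly monotone with $f^\infty=h$, and it violates \eqref{exact}.
\end{remark}

\section{Subcases of WHGVIs}\label{s6}

In this section $C=H=\R^n$, and $f$ and $g$ are polynomial mappings. We ask when the
condition on the leading terms can be dropped altogether. As in \cite{PN19}, we use
the theorem of Bia{\l}ynicki-Birula and Rosenlicht \cite{BR62} that an injective
polynomial mapping from $\R^n$ to $\R^n$ is surjective. By the invariance of domain,
such a mapping is a homeomorphism.

\subsection{Reducing to polynomial VIs}

\begin{corollary}\label{poly}
Let $K\subseteq\R^n$ be any nonempty closed convex set. Then GVI$(f,g,K)$ has the GUS
property in each of the following cases:
\begin{description}
\item[\rm($a$)] $f$ is strictly monotone with respect to $g$ on $K$, and $g$ has a
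polynomial inverse (for instance, $g(x)=x$);
\item[\rm($b$)] $f$ is strictly monotone with respect to $g$ on $\R^n$.
\end{description}
\end{corollary}
\begin{proof}
In both cases $g$ is a homeomorphism of $\R^n$, so (A2) holds. Fix $u^0\in K$ and a
unit vector $d\in K^\infty$, and put
\[
\gamma(t):=\langle f(g^{-1}(u^0+td)),d\rangle .
\]
By Theorem \ref{mono}, it suffices to show that $\gamma(t)\to+\infty$ as
$t\to+\infty$. In case $(a)$ this holds because $\gamma$ is a polynomial that is
strictly increasing on $[0,\infty)$.

In case $(b)$, $\gamma$ is strictly increasing on $\R$. Let $P$ be the orthogonal
projection onto $\R d$, and put $h:=Pf+(I-P)g$. If $h(x)=h(y)$, then $f(x)-f(y)$ is
orthogonal to $g(x)-g(y)$, so $x=y$. Hence the polynomial mapping $h$ is surjective.
For any $c\in\R$, the point $x$ with $h(x)=cd+(I-P)u^0$ satisfies $g(x)\in u^0+\R d$
and $\langle f(x),d\rangle=c$. Thus $\gamma$ maps $\R$ onto $\R$, and the claim
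follows.
\end{proof}

For $g(x)=x$, case $(a)$ could also be deduced from \cite{C97}. It removes the
assumption $0\in K$ from the uniqueness theorem for tensor VIs in \cite{WHQ18}, both
$0\in K$ and (R) from \cite[Proposition 4.3]{H20}, and condition (ii) from the result
for polynomial VIs in \cite[Section 7.1]{BHZ20}. In case $(b)$, neither the degree
condition nor (ii) has to be assumed. The two cases cannot be merged.

\begin{example}
Let $K=\{(s,1)\mid s\geq0\}$, $f(x)=(-x_2,0)$ and $g(x)=(x_1,(1+x_1^2)x_2)$. Then $g$
is a polynomial homeomorphism, and $f_1(x)=-1/(1+x_1^2)$ on $X$. So $f$ is strictly
monotone with respect to $g$ on $K$. However, \eqref{exact} fails for $d=(1,0)$, and
there is no solution.
\end{example}

\subsection{Reducing to polynomial CPs}

Now let $K=\R^n_+$. The $P$-property on the whole space suffices for the GUS property.

\begin{corollary}\label{pcp}
If the polynomial pair $(f,g)$ has the $P$-property on $\R^n$, then GVI$(f,g,\R^n_+)$
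has the GUS property.
\end{corollary}
\begin{proof}
For $I\subseteq\{1,\ldots,n\}$, let $h_I$ have $i$th component $g_i$ if $i\in I$ and
$f_i$ otherwise. The $P$-property makes each $h_I$ injective, hence a homeomorphism of
$\R^n$. Every $x\in S(q)$ satisfies $\|h_I(x)\|\leq\|q\|$ for $I=\{i\mid g_i(x)=0\}$,
so (B) holds. Since $g$ is onto, there is a Slater point. By \eqref{signrev},
statement $(b)$ of Theorem \ref{main} holds, and the conclusion follows.
\end{proof}

For $g(x)=x$, Gowda \cite[Theorem 6.1]{G17} proved under (R) that the GUS property
holds as soon as every shifted problem has at most one solution. This is the case,
for example, when $f$ is a $P$-function on $\R^n_+$. He observed that (R) is
superfluous for homogeneous $f$, and left the general case open. An unsolvable problem
with the $P$-property on $\{x\mid f(x)\geq0,\ g(x)\geq0\}$ is given in
\cite[Example 4.1]{PN19}, but there $g$ is not the identity.

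Corollaries \ref{poly} and \ref{pcp} show that (R) is also superfluous when $f$ is
strictly monotone on $\R^n_+$, or is a $P$-function on $\R^n$. Nevertheless, the
answer to Gowda's question is negative. As in Pinchuk's example \cite{P94}, the
construction uses polynomials that stay bounded along a curve going to infinity.

\begin{theorem}\label{counter}
For $x\in\R^2$ put $s:=1+x_1$, $t:=1+x_2$ and $\varphi:=s^3-t^3-s-t$, and define
\[
f(x):=\begin{pmatrix}\varphi\\ -\varphi^3-(1+s^2-t^2)\varphi-(s-t)\end{pmatrix}.
\]
Then the following statements hold:
\begin{description}
\item[\rm(i)] all principal minors of the Jacobian of $f$ are at least $7/8$ on
$\R^2_+$;
\item[\rm(ii)] $f$ is a $P$-function on $\R^2_+$, so the CP of $f+q$ has at most one
solution for every $q\in\R^2$;
\item[\rm(iii)] there is no $x\geq0$ with $f(x)\geq0$, so the CP of $f+q$ has no
solution for any $q\leq0$.
\end{description}
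Appending the components $f_i(x)=x_i$, $3\leq i\leq n$, gives a mapping with the same
properties on $\R^n_+$.
\end{theorem}
\begin{proof}
Throughout, $s,t\geq1$. Write $a:=s-t$ and $b:=s^2-t^2$, so that
$f_2=-\varphi^3-(1+b)\varphi-a$.

(i) The first diagonal entry is $\partial_sf_1=3s^2-1\geq2$. The second is
\[
\partial_tf_2=(3t^2+1)(3\varphi^2+1+b)+2t\varphi+1 .
\]
We have $b\geq-\frac23|\varphi|$. This is clear if $a\geq0$, while for $a<0$
\[
|\varphi|\geq|a|(s^2+st+t^2)\geq\tfrac34|a|(s+t)^2\geq\tfrac32|b| .
\]
Also $2t\leq\frac12(3t^2+1)$, because $(3t-1)(t-1)\geq0$. Consequently
\[
\partial_tf_2\geq(3t^2+1)\big(3\varphi^2-\tfrac76|\varphi|+1\big)+1>1 .
\]

The Jacobian determinant equals $J=\mathcal Lf_2$, where
$\mathcal L:=(3t^2+1)\partial_s+(3s^2-1)\partial_t$. Put $w:=3sta-(s+t)$. Direct
calculation gives
\[
\varphi=w+a^3,\qquad\mathcal L\varphi=0,\qquad\mathcal La=2-3b,\qquad\mathcal Lb=-2w .
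\]
Hence
\[
J=-\varphi\,\mathcal Lb-\mathcal La=2w^2+2a^3w+3b-2 .
\]
Let $\sigma:=(s+t)/(st)$, so that $0<\sigma\leq2$. Then
\[
3b=3a(s+t)=\sigma(w+s+t)\geq\sigma w+4\geq4-2|w| ,
\]
where we used $(s+t)^2\geq4st$. We claim that $2a^3w\geq-|w|$. This is trivial if
$aw\geq0$. Since $a\leq0$ forces $w<0$, the only other case is $a>0>w$. There
$a<\sigma/3\leq2/3$, so $2a^3<1$, and the claim again holds. Altogether,
\[
J\geq2w^2-3|w|+2\geq\tfrac78 .
\]

(ii) A differentiable mapping whose Jacobian has positive principal minors throughout
an open rectangle is a $P$-function on that rectangle \cite{MR73} (see also
\cite{GN65}). Any two points of $\R^2_+$ lie in a compact rectangle in $\R^2_+$. By (i)
and continuity, the minors remain positive on a slightly larger open rectangle. Thus
$f$ is a $P$-function on $\R^2_+$, and \eqref{signrev} excludes two solutions.

(iii) If $f_1(x)=\varphi\geq0$, then $s^3-t^3\geq s+t>0$. Hence $a>0$ and $b>0$, and
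$f_2(x)\leq-a<0$.

The appended components add an identity block to the Jacobian and preserve all three
properties.
\end{proof}

\begin{remark}
The normalization $f(0)=0$ in \cite{G17} is met by subtracting a constant, which only
translates $q$. The dimension in Theorem \ref{counter} is the smallest possible.
Indeed, let $n=1$ and suppose that every shifted problem has at most one solution.
Then $f$ is injective on $[0,\infty)$. It cannot be decreasing, since $0$ and $1$
would then both belong to $S(-f(1))$. So $f$ is strictly increasing on $[0,\infty)$,
and Corollary \ref{poly} gives the GUS property.
\end{remark}

\section{Conclusion}\label{s7}

When the recession problem has only the zero solution and $K$ has nonempty interior,
the GUS property of a WHGVI is equivalent to three conditions: a connected feasible
set, a Slater point, and locally unique solutions. For an arbitrary $K$, the first and
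third conditions are necessary and sufficient as soon as there is one anchor. For
strictly monotone pairs, the condition on the leading terms can be replaced by an
exact criterion, and for several polynomial problems it can be deleted. It cannot be
deleted for polynomial $P$-functions on the orthant.

Two questions remain. When $K$ has empty interior, an anchor is not necessary for the
GUS property, as $K=\{0\}$ and $g(x)=x^2$ on $\R$ show, and we have no exact substitute
for it. Also, the mapping in Theorem \ref{counter} has degree nine, and we do not know
whether Gowda's question has an affirmative answer for quadratic mappings.

\end{document}
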